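\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\floatname{algorithm}{Protocol}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\hfill$\square$}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Df}{\mathsf{D}}
\newcommand{\COT}{C_{\mathtt{OT}}}
\newcommand{\dvar}{d_{\mathtt{var}}}
\newcommand{\dH}{d_{\mathtt{H}}}

\begin{document}

\title{A Strict Round Hierarchy for\\ Oblivious Transfer Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many rounds of interaction are needed to attain the oblivious transfer (OT) capacity of a discrete memoryless channel against a passive adversary. Several recent lower bounds on this capacity come from multi-round protocols, but the known upper bounds do not depend on the number of rounds, and it has been open whether a second round is ever necessary. In this paper, we show that for every $r$ there is a channel whose OT capacity equals its Shannon capacity and is attained with $r+1$ rounds, but not with $r$ rounds. Furthermore, the worst-case loss does not vanish as $r$ grows: for every $r$, there is a channel on which $2r$ rounds attain the OT capacity, while $r$ rounds lose at least a small absolute constant fraction of it. The channels are constructed for this purpose and depend on $r$. Our upper bound allows arbitrary block coding, adaptive channel inputs, and noiseless messages of any length.
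\end{abstract}

\section{Introduction} \label{section:introduction}

Secure computation \cite{Yao82} lets two parties evaluate a function of their inputs while disclosing nothing beyond its value. Oblivious transfer (OT) \cite{EGL85} suffices for this task \cite{Kilian88}, and it can be realized with information-theoretic security over noisy channels \cite{CK88}. The efficiency of such a realization is measured by the OT capacity of Nascimento and Winter \cite{NW08}. Ahlswede and Csisz\'ar \cite{AC13} gave a general upper bound and a protocol for generalized erasure channels (GECs). Rao and Prabhakaran \cite{RP14} strengthened the upper bound by means of the tension region \cite{PP14}.

In the protocol of \cite{AC13}, the receiver speaks only once. Suda, Watanabe, and Yamaguchi \cite{SWY24} obtained higher rates for the binary symmetric channel (BSC) by emulating erasures over several rounds. Suda and Watanabe \cite{SW25} went further by using polarization and interactive key agreement. These results suggest that interaction is essential. More recently, however, Koyama and Watanabe \cite{KW26} surpassed the multi-round rates over a wide range of crossover probabilities with a protocol that has only two rounds.

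Whether the capacity itself requires interaction was asked in \cite[Sec.~V]{SWY24}. That paper proposes a channel for which one round appears insufficient, and observes that a proof would need an upper bound that is sensitive to the number of rounds. To our knowledge, no such bound has been found. The question matters for the search for systematic constructions that is called for in \cite{SW25,KW26}, since it asks whether any protocol template with a fixed number of rounds can be optimal for all channels.

In this paper, we answer the question for passive adversaries. We first show that the candidate channel of \cite{SWY24} in fact needs only one round. We then construct, for every $L\ge2$, a channel whose OT capacity is attained with $L$ rounds and with no fewer. With another choice of parameters, halving the number of rounds loses a fraction of the capacity that does not depend on $L$. Hence no fixed number of rounds approximates the OT capacity of all channels to within an arbitrarily small relative error.

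The idea of the construction is as follows. To use the channel at full rate, the receiver must follow a chain of entries in the sender's tables. The tables form the inner product of two vectors that are themselves key material for the OT, so publishing the tables costs rate. The idea of the upper bound is to run two executions, one for each choice of the receiver, on a common view of the sender, and to resample each round several times. With too few rounds, the resampled executions expose many table entries. On the other hand, a message that hides the receiver's choice can be generated, up to a small error, from either one of the two vectors. We show that such messages say almost nothing about the inner product, however long they are.

Round hierarchies are known when communication is the scarce resource, for pointer chasing \cite{NisWig93} and for common randomness and key generation \cite{BGGS19,GS20}. They are also known for perfectly private computation of a single function value \cite{Kus92}. Our channel borrows the idea of pointer chasing, but those bounds do not apply here, because communication is free and only an asymptotic rate is at stake. We also use a variant of tree codes \cite{Schulman96,BE14}, the inner product extractor \cite{CG88}, and conditionally independent copies in the spirit of \cite{ZY98} and of the decoupling of martingales \cite{dlPG99}.

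\section{Problem Formulation} \label{section:problem}

We write $[n]=\{1,\ldots,n\}$ and $X_{\cal I}=(X_i)_{i\in{\cal I}}$. Logarithms have base $2$. The mutual information, binary entropy function, variational distance, and Hamming distance are denoted by $I(\cdot\wedge\cdot)$, $h(\cdot)$, $\dvar$, and $\dH$. If $G$ is a string of $b$ bits, where $b$ is determined by $\Lambda$, its \emph{deficiency} is
\begin{align*}
\Df(G|\Lambda):=\Ex[b]-H(G|\Lambda)\ge0 .
\end{align*}

The sender ${\cal P}_1$ has independent uniform strings $K_0,K_1\in\{0,1\}^l$, and the receiver ${\cal P}_2$ has an independent uniform bit $B$. They are connected by a memoryless channel $W:{\cal X}\to{\cal Y}$ with finite alphabets, and by a two-way noiseless channel. Let $R_1$ consist of $(K_0,K_1)$ and the private randomness of ${\cal P}_1$, and let $R_2$ be the private randomness of ${\cal P}_2$. Randomness and messages take finitely many values, with no limit on their sizes.

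An \emph{$r$-round protocol} consists of $r+1$ turns of ${\cal P}_1$ that alternate with $r$ noiseless messages $M_1,\ldots,M_r$ of ${\cal P}_2$. In a turn, ${\cal P}_1$ uses $W$ any number of times and sends a noiseless message, which includes that number. Turns and messages may be empty, and $W$ is used $n$ times in total. Let $\Pi_t$ be the noiseless transcript before $M_t$, and let $n_t$ be the number of uses of $W$ before $M_t$. We put $n_0=0$ and denote the whole transcript by $\Pi=\Pi_{r+1}$. The views of the parties are
\begin{align*}
\mathsf{V}_1=(R_1,\Pi),\qquad \mathsf{V}_2=(B,R_2,Y^n,\Pi).
\end{align*}
Note that $(R_1,\Pi_t)$ determines $X^{n_t}$. Finally, ${\cal P}_2$ computes an estimate $\hat K$ from $\mathsf{V}_2$. The protocol is $\delta$-secure against a passive adversary if
\begin{align}
\Pr(\hat K\ne K_B)&\le\delta, \label{eq:correct}\\
\dvar(P_{K_{B\oplus1}\mathsf{V}_2},P_{K_{B\oplus1}}\times P_{\mathsf{V}_2})&\le\delta, \label{eq:sec1}\\
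\dvar(P_{B\mathsf{V}_1},P_B\times P_{\mathsf{V}_1})&\le\delta. \label{eq:sec2}
\end{align}

Let $C_r(W)$ be the supremum of the rates $R$ such that, for every $\delta>0$ and all large $n$, some $\delta$-secure $r$-round protocol has $l\ge nR$. The OT capacity $\COT(W)$ is defined in the same way with no limit on $r$. By the upper bound of \cite[Th.~1]{AC13} (see also \cite[Sec.~II-C]{KW26}),
\begin{align} \label{eq:AC}
C_1(W)\le C_2(W)\le\cdots\le \COT(W)\le\max_{P_X}I(X\wedge Y).
\end{align}
Our main result is the following.

\begin{theorem} \label{theorem:main}
There is an absolute constant $c>0$ with the following property. For every $0<\alpha<1$ and every integer $L\ge2$, there is a channel $W$ with finite alphabets such that
\begin{align} \label{eq:main-1}
C_L(W)=\COT(W)=\max_{P_X}I(X\wedge Y)>0
\end{align}
and, for every $1\le r\le(1-\alpha)L$,
\begin{align} \label{eq:main-2}
C_r(W)\le(1-c\alpha^6)\,\COT(W).
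\end{align}
\end{theorem}

For $L=r+1$ and $\alpha=1/L$, the theorem gives a channel with $C_r<C_{r+1}=\COT$. For $L=2r$ and $\alpha=1/2$, it gives a channel with $C_{2r}=\COT$ and $C_r\le(1-c/64)\COT$.

\section{Review of Existing Protocols} \label{section:review}

In the above terminology, the standard protocol for a GEC \cite{AC13} has one round, even after an alphabet extension. The recursive protocols of \cite{SWY24,SW25} spend one round on each emulated GEC. The protocol of \cite{KW26} has one round in addition to those of its preprocessing.

The channel proposed in \cite[Example 2]{SWY24} has input $(x_0,x_1)\in\{0,1\}^2$. Its output is $(x_0,\mathsf{e})$, $(\mathsf{e},x_1)$, or $(x_0,x_1)$ with probability $\frac14$ each, and $(x_0\oplus1,x_1)$ or $(x_0,x_1\oplus1)$ with probability $\frac18$ each. It is shown there that $\COT=\frac34$, by a two-round protocol in which ${\cal P}_1$ discloses $x_0\oplus x_1$ after hearing that no erasure occurred. The next observation shows that ${\cal P}_2$ need not wait for this parity.

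\begin{proposition} \label{proposition:example}
This channel satisfies $C_1=\frac34$.
\end{proposition}

\emph{Proof:} ${\cal P}_1$ sends uniform inputs. For each use, ${\cal P}_2$ reports whether an erasure occurred, together with a bit $v$. If only $X_j$ was received, then $v=j\oplus B$; otherwise $v=Y_0\oplus Y_1\oplus B$. In either case $v$ is uniform given $X$ and $B$, so $B$ is hidden.

${\cal P}_1$ now builds two keys. In the erasure case, it appends $X_{v\oplus b}$ to key $b$ for $b=0,1$. In the other case, it announces $b^*=v\oplus X_0\oplus X_1$ and appends $X_0$ to key $b^*$. If $b^*=B$, then $Y=X$. If $b^*\neq B$, then one uniformly chosen coordinate was flipped, and $X_0$ is uniform given the view of ${\cal P}_2$. Thus ${\cal P}_2$ knows key $B$ and knows nothing about the bits of the other key. Each key grows by $\frac12+\frac14$ bits per use on average. Using the keys as one-time pads proves the claim, by the law of large numbers. \qed

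Thus, the receiver can sometimes act on information that it does not have. Linear hashing plays a similar role in \cite{KW26}. An upper bound on $C_r$ has to exclude all such shortcuts.

\section{Attaining the Capacity with $L$ Rounds} \label{section:channel}

We begin with a simplified picture. The input contains pairs of packets, and the channel draws a side $S\in\{0,1\}$ and a bit string $J$. On side $0$, it delivers from each pair the packet selected by $\sigma(J)$, where $\sigma$ is a permutation. On side $1$, it delivers the packets that are not selected by $J$. The outputs for $(0,j)$ and $(1,\sigma(j))$ are complementary. Hence, if ${\cal P}_2$ can announce $j$ from either side, the parties obtain an OT with choice bit $S$.

We let $\sigma$ depend on tables held by ${\cal P}_1$, in such a way that it is evaluated level by level. We must also make it costly for ${\cal P}_1$ to publish the tables or to mark the packets. For this reason, the packets on side $0$ are padded, and both the tables and the pads are stored in an inner product.

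\paragraph*{Parameters} Given $\alpha$, let
\begin{gather*}
k=\lceil160/\alpha\rceil,\quad N=64k^2,\quad \eta=1/(3k),\\
\Delta=\lceil6k/\xi\rceil,\quad d=\lceil k(2+\log N)\rceil,
\end{gather*}
where $0<\xi<\frac12$ satisfies $h(\xi)=\eta/2$. Let $m$ be an integer that is sufficiently large in terms of $k$ and $L$, and let $\mu=Lm$. A \emph{position} is an element of ${\cal U}=[L]\times[m]$, and its first coordinate is its \emph{level}. A \emph{path} is a string $j\in\{0,1\}^{\cal U}$. We write $j_u$ for its bit at position $u$, and $j_a\in\{0,1\}^m$ for its block at level $a$. The following lemma, proved in Appendix \ref{appendix:address}, provides the addresses at which the tables are read.

\begin{lemma} \label{lemma:address}
For $m\ge2$, there are maps $g_u:\{0,1\}^{\cal U}\to[N]$, $u\in{\cal U}$, with the following properties.
\begin{enumerate}
\item If $u$ is at level $a$, then $g_u(j)$ depends only on $j_1,\ldots,j_{a-1}$.
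\item Fix $1\le f<e\le L$, blocks $j_1,\ldots,j_{f-1}$, and a list ${\cal L}_u\subset[N]$ of size at most $k^2$ for each $u$ at levels $f+1,\ldots,e$. Then fewer than $N+2L$ values of $j_f$ can be completed to a path $j$ with $g_u(j)\in{\cal L}_u$ for at least half of these $u$.
\end{enumerate}
\end{lemma}

\paragraph*{Channel} Let $\lambda_O=2\mu N\Delta$ and $\lambda=\mu N+\lambda_O$. Let $\mathbb{F}$ be the field of size $2^\lambda$, identified with $\{0,1\}^\lambda$. An input $X$ consists of
\begin{itemize}
\item two vectors $Z_0,Z_1\in\mathbb{F}^d$;
\item a mask bit $A_u$ for each $u\in{\cal U}$;
\item two packets $P_u[0],P_u[1]\in\{0,1\}^\Delta$ for each $u\in{\cal U}$.
\end{itemize}
We parse the inner product as $\langle Z_0,Z_1\rangle=(T,O)$. Here $T$ consists of table bits $T_u[g]$, and $O$ consists of pads $O_u[\beta,g]\in\{0,1\}^\Delta$, for $u\in{\cal U}$, $g\in[N]$, and $\beta\in\{0,1\}$. Define
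\begin{align} \label{eq:sigma}
\sigma_X(j)_u:=j_u\oplus T_u[g_u(j)]\oplus A_u .
\end{align}
By the first property in Lemma \ref{lemma:address}, $\sigma_X$ is a permutation of the paths. The channel $W$ draws a uniform side $S\in\{0,1\}$ and a uniform path $J$, independently of each other and of $X$. It outputs $Y=(S,J,w_{S,J}(X))$, where
\begin{align*}
w_{0,j}(X)&:=\big(Z_0,\ (P_u[\sigma_X(j)_u]\oplus O_u[j_u,g_u(j)])_{u\in{\cal U}}\big),\\
w_{1,j}(X)&:=\big(Z_1,\ (P_u[j_u\oplus1])_{u\in{\cal U}}\big).
\end{align*}
Both strings have $\kappa:=d\lambda+\mu\Delta$ bits, and $\log|{\cal X}|=2\kappa+\mu$. Since $1/\xi=O(k\log k)$, we have
\begin{align} \label{eq:ratio}
\kappa/\mu=dN(1+2\Delta)+\Delta=O(k^5\log^2k)=O(\alpha^{-6}).
\end{align}
This ratio depends on neither $L$ nor $m$.

\begin{algorithm}[t]
\caption{$L$-Round Protocol for $W$} \label{protocol}
\begin{algorithmic}[1]
\STATE ${\cal P}_1$ sends a uniform $X$ over $W$. Let $J^*=J$ if $S=0$, and $J^*=\sigma_X^{-1}(J)$ if $S=1$.
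\STATE For $a=1,\ldots,L$, ${\cal P}_1$ uses $J^*_1,\ldots,J^*_{a-1}$ to send the shifts $T_u[g_u(J^*)]\oplus A_u$ for all $u$ at level $a$. Then ${\cal P}_2$ computes and sends $J^*_a$.
\STATE Together with $J^*_L$, ${\cal P}_2$ sends $v=S\oplus B$.
\STATE ${\cal P}_1$ sets $w_0=w_{0,J^*}(X)$ and $w_1=w_{1,\sigma_X(J^*)}(X)$, and sends $K_b\oplus w_{b\oplus v}$ for $b=0,1$.
\STATE ${\cal P}_2$ recovers $K_B$ by using its channel output $w_S$.
\end{algorithmic}
\end{algorithm}

\paragraph*{Protocol} Protocol \ref{protocol} transfers strings of length $\kappa$ without error, using $W$ once. Since $(S,J^*)$ is uniform and independent of $X$, the messages $(J^*,v)$ tell ${\cal P}_1$ nothing about $B$.

To verify the security for ${\cal P}_1$, fix $J^*$. From $w_0$, $w_1$, and the $\mu$ shifts, we can successively recover $(Z_0,Z_1)$, $(T,O)$, the masks, and all the packets. These $2\kappa+\mu$ bits are therefore a bijective image of $X$, and so they are uniform. In particular, $w_{S\oplus1}$ is a perfect one-time pad for $K_{B\oplus1}$.

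Thus $C_L(W)\ge\kappa$. For every input distribution, we have $I(X\wedge Y)=H(w_{S,J}(X)|S,J)\le\kappa$. Hence \eqref{eq:AC} gives \eqref{eq:main-1}, with common value $\kappa$.

\section{Upper Bound for Fewer Rounds} \label{section:converse}

In this section, we fix $r\le(1-\alpha)L$ and prove
\begin{align} \label{eq:goal}
C_r(W)\le\kappa-\mu .
\end{align}
By \eqref{eq:ratio}, this implies \eqref{eq:main-2}. Suppose that \eqref{eq:goal} fails. Then there is a $\delta$-secure $r$-round protocol with $l\ge n(\kappa-\mu)$, where $\delta$ is as small and $n$ is as large as we wish in terms of $W$. From now on, $X,Y,S,J$ denote sequences of length $n$, and a first subscript $i$ denotes a channel use.

For each use, let $Q_i$ consist of the masks, the packets, and the strings
\begin{align*}
P_u[\beta\oplus T_u[g]\oplus A_u]\oplus O_u[\beta,g]
\end{align*}
for all $(u,\beta,g)$. This variable appears only in the analysis. It is a function of $X_i$ with $\log|{\cal X}|-2d\lambda+\lambda_O$ bits, and it has the following properties:
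\begin{itemize}
\item $Y_i$ is determined by $(S_i,J_i,Q_i,Z_{i,S_i})$;
\item the pads $O_i$ are determined by $(Q_i,T_i)$;
\item $X_i$ is determined by $(Q_i,Z_{i,0},Z_{i,1})$.
\end{itemize}

\subsection{Two Executions with a Common Sender}

Let $\mathbb{P}_b$ be the law of an execution given $B=b$. The probability of $(r_1,r_2,y,\pi)$ is the product of a function of $(r_1,\pi)$, the term $W^n(y|x)$, and a function of $(b,r_2,y,\pi)$. Hence $R_1-X-Y-R_2$ is a Markov chain given $\Pi$.

Let $p_b$ be the law of $(R_1,\Pi)$ under $\mathbb{P}_b$. By \eqref{eq:sec2}, $\dvar(p_0,p_1)\le2\delta$. Draw $(R_1,\Pi)$ from the normalization of $\min\{p_0,p_1\}$. Given this pair, draw $(R_2,Y)$ according to $\mathbb{P}_0$, and independently draw $(R_2',Y')$ according to $\mathbb{P}_1$. Denote the whole outcome by $\omega$, and the sides and paths in $Y'$ by $S'$ and $J'$. Unless stated otherwise, probabilities refer to this experiment.

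Each of the two executions has density at most $1/(1-2\delta)\le2$ with respect to its true law $\mathbb{P}_b$. So its variational distance from $\mathbb{P}_b$ is at most $2\delta$, and its divergence from $\mathbb{P}_b$ is at most one bit.

The \emph{history} at time $t\in[r+1]$ is
\begin{align*}
F_t:=(R_1,\Pi_t,S,S').
\end{align*}
Note that $F_{t+1}$ is equivalent to $(F_t,M_t)$. We also use the following function of $F_t$:
\begin{align*}
\Gamma_t:=\big(\Pi_t,S,(Q_i,Z_{i,S_i})_{i\le n_t}\big).
\end{align*}
We define $\Gamma'_t$ in the same way with $S'$ in place of $S$. Finally, the \emph{mismatch} of the $i$th use is
\begin{align*}
D_i:=\begin{cases}
\dH(\sigma_{X_i}(J_i),J_i') & \mbox{if } (S_i,S_i')=(0,1),\\
\dH(\sigma_{X_i}(J'_i),J_i) & \mbox{if } (S_i,S_i')=(1,0),\\
\mu & \mbox{if } S_i=S_i'.
\end{cases}
\end{align*}

\begin{lemma} \label{lemma:coupling}
We have
\begin{align}
\Df(X|\Pi)&\le(3\mu+1)n, \label{eq:deficiency}\\
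\textstyle\sum_i\Ex[D_i]&\le6\mu n/\Delta, \label{eq:mismatch}
\end{align}
and, for every $t\in[r]$,
\begin{align} \label{eq:markov}
I(J,M_t\wedge F_t|\Gamma_t)\le2n,\quad I(J',M_t\wedge F_t|\Gamma'_t)\le2n .
\end{align}
\end{lemma}

\emph{Proof:} Let $\mathsf{V}_2$ and $\mathsf{V}_2'$ be the two views of the receiver. By \eqref{eq:correct} and \eqref{eq:sec1}, the following hold up to an error $O(\delta)$. The string $K_0$ is uniform given $\Pi$ and is determined by $\mathsf{V}_2$; the string $K_1$ is uniform given $\mathsf{V}_2$ and is determined by $\mathsf{V}_2'$. The above Markov chain, Fano's inequality, and the continuity of entropy give
\begin{align}
I(X\wedge Y,Y'|\Pi)&\ge I(K_0\wedge\mathsf{V}_2|\Pi)+I(K_1\wedge\mathsf{V}_2'|\mathsf{V}_2) \nonumber\\
&\ge(2-O(\delta))l-O(1) \nonumber\\
&\ge2n(\kappa-\mu)-n. \label{eq:two-keys}
\end{align}
The left side is at most $H(X|\Pi)$, which proves \eqref{eq:deficiency}.

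The left side is also at most $\sum_iH(Y_i,Y_i')$. We can describe the two sides, the two paths, and the set of mismatched positions with $3\mu+2$ bits. If the sides differ, then at each mismatched position the two outputs contain the same packet, up to a pad that is computable from $(Z_{i,0},Z_{i,1})$. If the sides agree, the outputs share a vector of $d\lambda\ge\Delta\mu$ bits. Therefore
\begin{align*}
H(Y_i,Y_i')\le3\mu+2+2\kappa-\Delta\Ex[D_i].
\end{align*}
With \eqref{eq:two-keys}, this gives $\Delta\sum_i\Ex[D_i]\le(5\mu+3)n$, and \eqref{eq:mismatch} follows.

The first $t$ messages of ${\cal P}_2$ depend on the channel only through $Y^{n_t}$, which is a function of $(\Gamma_t,J)$. Thus, under $\mathbb{P}_0$, the probability of $(r_1,s,j,\pi_t,m_t)$ is a function of $(r_1,\pi_t)$ times a function of $(\gamma_t,j,m_t)$. That is, $R_1-\Gamma_t-(J,M_t)$ is a Markov chain under $\mathbb{P}_0$. A conditional mutual information is at most the divergence from any law with the corresponding Markov property. Hence $I(J,M_t\wedge R_1|\Gamma_t)\le1$ in our experiment. Adjoining $S'$ to $R_1$ adds at most $n$ bits. The other inequality in \eqref{eq:markov} is symmetric. \qed

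By \eqref{eq:mismatch}, the expected number of uses with $S_i=S_i'$ is at most $6n/\Delta\le n/2$. Exchanging the names of the two executions if necessary, we may assume that
\begin{align} \label{eq:I}
{\cal I}:=\{i:S_i=0,\ S_i'=1\}\quad\mbox{satisfies}\quad \Ex|{\cal I}|\ge n/4 .
\end{align}

\subsection{Blocks Are Learned at Unpredictable Addresses}

We say that an $m$-bit block is \emph{known at time $t$} if the conditional probability of its actual value given $F_t$ is at least $2^{-\eta m}$. We say that an address is \emph{fresh at time $t$} if the conditional probability of its actual value given $F_t$ is less than $1/(2k)$.

Let $V_i:=\sigma_{X_i}(J_i)$. Let $\tau_{i,a}$ be the least $t\in[r]$ such that the block $V_{i,a}$ is known at time $t+1$, and let $\tau_{i,a}=r$ if there is no such $t$. Let ${\cal A}_t$ be the set of pairs $(i,a)\in{\cal I}\times[L]$ such that
\begin{itemize}
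\item $\tau_{i,a}=t$, and $V_{i,a}$ is known at time $t+1$;
\item $i\le n_t$, and $\dH(V_{i,a},J'_{i,a})\le\xi m$.
\end{itemize}
The sets ${\cal A}_1,\ldots,{\cal A}_r$ are disjoint. For a position $u$ at level $a$, we say that \emph{round $t$ hits $(i,u)$} if $(i,a)\in{\cal A}_t$ and $g_u(J_i)$ is fresh at time $t$.

In Protocol \ref{protocol}, every address is public before its block is announced. The next lemma shows that this is impossible with $r$ rounds.

\begin{lemma} \label{lemma:hits}
The expected number of triples $(t,i,u)$ such that round $t$ hits $(i,u)$ is at least $16\mu n/k$.
\end{lemma}

\emph{Proof:} Here $o(1)$ denotes a quantity that tends to $0$ as $m\to\infty$ for fixed $k$ and $L$, uniformly in $n$ and in the protocol. We first discard three kinds of \emph{exceptional} uses $i$.

(a) For some $t\in[r+1]$ with $i>n_{t-1}$, one of the blocks $J_{i,1},V_{i,1},\ldots,V_{i,L}$ is known at time $t$.

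Under the true law, $(V_i)_{i>n_{t-1}}$ is uniform given $(R_1,\Pi_t,S)$. Indeed, $\Pi_t$ does not depend on these channel outputs, each $J_i$ is drawn independently of $X_i$ and of the past, and $\sigma_{X_i}$ is a permutation. In our experiment, the deficiency of this sequence given $F_t$ is thus at most $1+n$. The same bound holds for the sum of the deficiencies of its blocks. A block that is known with probability $p$ has deficiency at least $p(1-\eta)m-1$. So the expected number of known blocks in the sequence is at most $(L+2)n/((1-\eta)m)$. The same argument applies to $(J_{i,1})_{i>n_{t-1}}$. Summing over $t$, the expected number of uses of kind (a) is $o(1)n$.

(b) For some $a$, we have $\dH(V_{i,a},J'_{i,a})\le\xi m$, but $V_{i,a}$ is not known at time $r+1$.

Given $F_{r+1}$, the blocks $V_{i,a}$ and $J'_{i,a}$ are independent. A Hamming ball of radius $\xi m$ has at most $2^{\eta m/2}$ points. Hence (b) has probability at most $L2^{-\eta m/2}=o(1)$.

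To define the third kind, fix $i$ and put $\zeta=2^{-\eta m/L}$. For $t\in[r]$, let $q_t(a)$ be the conditional probability of the actual prefix $(J_{i,1},\ldots,J_{i,a})$ given $F_t$, with $q_t(0)=1$. Let $f_t$ be the least $a\in[L]$ with $q_t(a)<\zeta^a$, and let $f_t=L+1$ if there is none. Let
\begin{align*}
{\cal H}_{t,u}:=\Big\{g\in[N]:\max_{t'\le t}\Pr(g_u(J_i)=g|F_{t'})\ge\frac1{2k}\Big\}.
\end{align*}
Put ${\cal L}_{t,u}={\cal H}_{t,u}$ if $|{\cal H}_{t,u}|\le k^2$, and ${\cal L}_{t,u}=\emptyset$ otherwise. Doob's maximal inequality, applied to each $g$, gives $\Ex|{\cal H}_{r,u}|\le2k$. Thus
\begin{align} \label{eq:long-list}
\Pr(|{\cal H}_{r,u}|>k^2)\le2/k .
\end{align}

(c) For some $t\in[r]$ and some $e$ with $f_t<e\le L$, at least half of the positions $u$ at levels $f_t+1,\ldots,e$ satisfy $g_u(J_i)\in{\cal L}_{t,u}$.

Fix $t$, $e$, a value $f$ of $f_t$, and the history $F_t$, which determines the lists. At most $\zeta^{-(f-1)}$ prefixes of length $f-1$ have probability at least $\zeta^{f-1}$. By Lemma \ref{lemma:address}, each has fewer than $N+2L$ extensions to length $f$ that are compatible with (c). Such an extension has probability less than $\zeta^f$ when $f_t=f$. Hence (c) has probability at most $rL^2(N+2L)\zeta=o(1)$.

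Now let $i$ be non-exceptional. We claim that $f_t\le a$ whenever $t=\tau_{i,a}$. If $i>n_{t-1}$, then $J_{i,1}$ is not known at time $t$, and so $f_t=1$. If $i\le n_{t-1}$, then $t\ge2$, and $V_{i,a}$ is not known at time $t$ by the definition of $\tau_{i,a}$. In this case $F_t$ determines $X_i$, so $V_{i,a}$ is determined by $F_t$ and the prefix of length $a$. Thus $q_t(a)<2^{-\eta m}\le\zeta^a$, which proves the claim.

Let $t(a)$ be the largest $t\in[r]$ with $f_t\le a$. By the claim, it exists and $t(a)\ge\tau_{i,a}$. The nonempty sets $\{a:t(a)=t\}$ partition $[L]$ into at most $r$ intervals, and the interval with index $t$ starts at $f_t$. We remove the first level of each interval and use the failure of (c). This gives at least $(L-r)m/2\ge\alpha\mu/2$ positions $u$ with $g_u(J_i)\notin{\cal L}_{t(a),u}$, where $a$ is the level of $u$. Unless $|{\cal H}_{r,u}|>k^2$, such an address lies outside ${\cal H}_{t(a),u}$, and is therefore fresh at time $\tau_{i,a}$.

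Suppose in addition that $i\in{\cal I}$ and $\dH(V_{i,a},J'_{i,a})\le\xi m$, and let $t=\tau_{i,a}$. Since (b) fails, $V_{i,a}$ is known at time $t+1$. Since (a) fails, this forces $i\le n_t$. So $(i,a)\in{\cal A}_t$. By \eqref{eq:mismatch}, the blocks with $i\in{\cal I}$ and distance greater than $\xi m$ contain at most $6\mu n/(\Delta\xi)\le\mu n/k$ positions in expectation. Using \eqref{eq:I} and \eqref{eq:long-list}, the expected number of hits is at least
\begin{align*}
\mu n\Big(\frac\alpha8-\frac2k-\frac1k-o(1)\Big).
\end{align*}
Since $\alpha\ge160/k$, this is at least $16\mu n/k$ for large $m$. \qed

\subsection{Resampled Rounds Expose Many Table Bits}

For each $\varphi=(t,s)\in[r]\times[k]$, draw a \emph{fork} $\omega^\varphi$ from the conditional law of the whole experiment given the history $F_t$ of $\omega$. The forks are drawn independently given $\omega$. Each fork has the same law as $\omega$ and shares $F_t$ with it. For $\varphi=(t,s)$, let $M^\varphi$, ${\cal A}^\varphi$, $J^\varphi$, $J'^\varphi$, and $V^\varphi$ be the values of $M_t$, ${\cal A}_t$, $J$, $J'$, and $V$ in the fork.

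We disclose information in five stages. Let
\begin{align*}
\Lambda_0:=(\Pi,S,S',Q_{\cal I},X_{[n]\setminus{\cal I}}).
\end{align*}
We obtain $\Lambda_1,\ldots,\Lambda_4$ by successively adjoining, for all forks $\varphi$:
\begin{enumerate}
\item the message $M^\varphi$;
\item the set ${\cal A}^\varphi$;
\item for each $(i,a)\in{\cal A}^\varphi$, the block $J^\varphi_{i,a}$ and the addresses $g_u(J_i^\varphi)$ at level $a$;
\item for each $(i,a)\in{\cal A}^\varphi$, the block $V^\varphi_{i,a}$.
\end{enumerate}
Since the sets ${\cal A}_t$ are disjoint, we have
\begin{align} \label{eq:size}
\textstyle\sum_\varphi\Ex|{\cal A}^\varphi|=k\sum_t\Ex|{\cal A}_t|\le kLn .
\end{align}
The absence of a factor $r$ in \eqref{eq:size} is what makes the relative loss independent of $r$.

\begin{lemma} \label{lemma:lower}
$\Df(T_{\cal I},O_{\cal I}|\Lambda_4)\ge\lambda_O\Ex|{\cal I}|+8\mu n$.
\end{lemma}

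\emph{Proof:} Let $(i,a)\in{\cal A}^\varphi$ with $\varphi=(t,s)$. Since $i\le n_t$, the fork has the same input $X_i$ as $\omega$. The masks are contained in $Q_i$. By \eqref{eq:sigma}, $\Lambda_4$ therefore determines the table bit $T_{i,u}[g_u(J^\varphi_i)]$ for every $u$ at level $a$.

Fix $(i,u)$, with $u$ at level $a$. We say that $\varphi=(t,s)$ hits if round $t$ hits $(i,u)$ in $\omega^\varphi$. The number of distinct bits of $T_{i,u}$ that are determined is at least the number of forks that hit, minus the number of pairs of forks that hit with the same address.

To count these pairs, order the forks lexicographically. Condition on $F_t$ and on a fork $\varphi=(t,s)$ that hits with address $g$. Any later fork $(t',s')$ has $t'\ge t$, so under this conditioning it has the law of $\omega$ given $F_t$. It can hit only if its own $\tau_{i,a}$ equals $t'$. Thus the expected number of later forks that hit with address $g$ is at most
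\begin{align*}
&k\sum_{t'}\Pr(\tau_{i,a}=t',\,g_u(J_i)=g|F_t)\\
&\qquad=k\Pr(g_u(J_i)=g|F_t)<\tfrac12,
\end{align*}
because $g$ is fresh. So the expected number of pairs is at most half the expected number of hits.

Summing over $(i,u)$ and using Lemma \ref{lemma:hits}, the expected number of determined table bits is at least $\frac k2\cdot16\mu n/k=8\mu n$. The locations of these bits are also given by $\Lambda_4$. Since $O_{\cal I}$ is a function of $(Q_{\cal I},T_{\cal I})$, we obtain
\begin{align*}
H(T_{\cal I},O_{\cal I}|\Lambda_4)=H(T_{\cal I}|\Lambda_4)\le\mu N\Ex|{\cal I}|-8\mu n ,
\end{align*}
which is the claim. \qed

\subsection{The Inner Product Cannot Be Exposed}

We now derive an upper bound that contradicts Lemma \ref{lemma:lower}. It rests on the following property of the inner product, proved in Appendix \ref{appendix:inner}.

\begin{lemma} \label{lemma:inner}
Let $\Omega$ and $\Omega'$ be arbitrarily correlated sequences of $\nu$ vectors in $\mathbb{F}^d$, where $d\ge2$. Let $E=(\langle\Omega_i,\Omega_i'\rangle)_{i\in[\nu]}$ and $\theta=1-1/d$. Then
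\begin{align*}
\Df(E)\le\Df(\Omega,\Omega')-\theta\Df(\Omega)-\theta\Df(\Omega')+\nu .
\end{align*}
\end{lemma}

Let $\Omega=(Z_{i,0})_{i\in{\cal I}}$ and $\Omega'=(Z_{i,1})_{i\in{\cal I}}$. For any $\Lambda$ that contains $\Lambda_0$, put
\begin{align*}
\Psi(\Lambda):=\Df(\Omega,\Omega'|\Lambda)-\theta\Df(\Omega|\Lambda)-\theta\Df(\Omega'|\Lambda).
\end{align*}
Applying Lemma \ref{lemma:inner} for each value of $\Lambda_4$, we have
\begin{align} \label{eq:apply}
\Df(T_{\cal I},O_{\cal I}|\Lambda_4)\le\Psi(\Lambda_4)+n .
\end{align}
Adjoining a variable $G$ to $\Lambda$ changes $\Psi$ by
\begin{align*}
I(G\wedge\Omega,\Omega'|\Lambda)-\theta I(G\wedge\Omega|\Lambda)-\theta I(G\wedge\Omega'|\Lambda).
\end{align*}
This change is at most $H(G)$. By the chain rule and $\theta\ge\frac12$, it is also at most each of
\begin{align}
&\tfrac12I(G\wedge\Omega'|\Lambda,\Omega)+\tfrac12I(G\wedge\Omega|\Lambda,\Omega'), \label{eq:rule1}\\
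&I(G\wedge\Omega'|\Lambda,\Omega)+H(G|\Lambda)/d, \label{eq:rule2}\\
&H(G|\Lambda,\Omega')+H(G|\Lambda)/d. \label{eq:rule3}
\end{align}
We follow $\Psi$ through the five stages.

\paragraph*{Stage 0} Given $\Lambda_0$, the pair $(\Omega,\Omega')$ is equivalent to $X$. Counting the bits in $\Lambda_0$ other than $\Pi$, we get
\begin{align*}
H(\Omega,\Omega'|\Lambda_0)\ge{}& H(X|\Pi)-2n-n\log|{\cal X}|\\
&+(2d\lambda-\lambda_O)\Ex|{\cal I}| .
\end{align*}
Hence, by \eqref{eq:deficiency},
\begin{align} \label{eq:stage0}
\Psi(\Lambda_0)\le\Df(\Omega,\Omega'|\Lambda_0)\le\lambda_O\Ex|{\cal I}|+(3\mu+3)n .
\end{align}

\paragraph*{Stage 1} The variable $\Gamma_t$ is a function of $(\Lambda_0,\Omega)$, which is a function of $\omega$. A fork $\varphi=(t,s)$ depends on $\omega$ only through $F_t$. Thus \eqref{eq:markov} gives
\begin{align*}
I(M^\varphi,J^\varphi\wedge\omega|\Lambda_0,\Omega)&\le I(M^\varphi,J^\varphi\wedge\omega|\Gamma_t)\\
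&=I(M_t,J\wedge F_t|\Gamma_t)\le2n .
\end{align*}
The same holds with $J'^\varphi$, $\Omega'$, and $\Gamma'_t$. Since the $rk$ forks are independent given $\omega$, we have
\begin{align}
I((M^\varphi,J^\varphi)_\varphi\wedge\omega|\Lambda_0,\Omega)&\le2rkn, \label{eq:fork1}\\
I((M^\varphi,J'^\varphi)_\varphi\wedge\omega|\Lambda_0,\Omega')&\le2rkn. \label{eq:fork2}
\end{align}
By \eqref{eq:rule1}, regardless of the lengths of the messages,
\begin{align} \label{eq:stage1}
\Psi(\Lambda_1)-\Psi(\Lambda_0)\le2rkn .
\end{align}

\paragraph*{Stage 2} Each set ${\cal A}^\varphi$ is described by $Ln$ bits, so
\begin{align} \label{eq:stage2}
\Psi(\Lambda_2)-\Psi(\Lambda_1)\le rkLn .
\end{align}

\paragraph*{Stage 3} The adjoined variable $G$ is a function of $(J^\varphi,{\cal A}^\varphi)_\varphi$. By \eqref{eq:fork1},
\begin{align*}
I(G\wedge\Omega'|\Lambda_2,\Omega)&\le I((M^\varphi,J^\varphi,{\cal A}^\varphi)_\varphi\wedge\Omega'|\Lambda_0,\Omega)\\
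&\le rk(L+2)n .
\end{align*}
By \eqref{eq:size}, $H(G|\Lambda_2)\le k\mu n(1+\log N)$. Thus \eqref{eq:rule2} gives
\begin{align} \label{eq:stage3}
\Psi(\Lambda_3)-\Psi(\Lambda_2)\le rk(L+2)n+\frac{k\mu n(1+\log N)}{d} .
\end{align}

\paragraph*{Stage 4} Let $V_{{\cal A}_t}$ and $J'_{{\cal A}_t}$ denote the blocks indexed by ${\cal A}_t$. For $(i,a)\in{\cal A}_t$, the block $V_{i,a}$ lies in a set of at most $2^{\eta m}$ values that is determined by $(F_t,M_t)$. Moreover, $V_{i,a}\oplus J'_{i,a}$ lies in a fixed ball with at most $2^{\eta m}$ points. Therefore
\begin{align*}
&H(V_{{\cal A}_t}|\Gamma'_t,M_t,{\cal A}_t)\\
&\quad\le H(J'_{{\cal A}_t}|\Gamma'_t,M_t,{\cal A}_t)+\eta m\Ex|{\cal A}_t|\\
&\quad\le H(J'_{{\cal A}_t}|F_t,M_t,{\cal A}_t)+\eta m\Ex|{\cal A}_t|\\
&\qquad\quad+I(J',M_t,{\cal A}_t\wedge F_t|\Gamma'_t)\\
&\quad\le3\eta m\Ex|{\cal A}_t|+(L+2)n,
\end{align*}
where the last step uses \eqref{eq:markov}. The same bound holds in each fork $(t,s)$. Its $\Gamma'_t$ equals that of $\omega$, and is thus a function of $(\Lambda_0,\Omega')$. Summing over the forks and using \eqref{eq:size} and \eqref{eq:rule3}, we obtain
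\begin{align} \label{eq:stage4}
\Psi(\Lambda_4)-\Psi(\Lambda_3)\le3\eta k\mu n+rk(L+2)n+\frac{k\mu n}{d} .
\end{align}

Recall that $3\eta k=1$ and $d\ge k(2+\log N)$. Combining \eqref{eq:apply}, \eqref{eq:stage0}, and \eqref{eq:stage1}--\eqref{eq:stage4}, we get
\begin{align*}
\Df(T_{\cal I},O_{\cal I}|\Lambda_4)\le\lambda_O\Ex|{\cal I}|+\big(5\mu+4+3rk(L+2)\big)n .
\end{align*}
By Lemma \ref{lemma:lower}, this requires $3Lm\le4+3rk(L+2)$. Since $r<L$, this is false when $m$ is large in terms of $k$ and $L$. The contradiction proves \eqref{eq:goal} and completes the proof of Theorem \ref{theorem:main}. \qed

\section{Discussions} \label{section:discussion}

We have shown that each additional round increases the achievable OT rate of some channel, and that no fixed number of rounds comes within a certain constant fraction of the capacity of all channels. In particular, GEC emulation \cite{AC13,SWY24,SW25} and reverse reconciliation \cite{KW26} cannot be optimal in general if the depth of recursion and the rounds of preprocessing are bounded, whatever alphabet extension is used. Since Protocol \ref{protocol} uses a uniform input, the same separation holds in the source model, where the parties observe i.i.d.\ copies of $(X,Y)$.

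Our channels are designed to need interaction, and the constant $c$ that the proof gives is very small. We do not know how large the relative loss can be. We also do not know whether a single channel with finite alphabets can satisfy $C_r<\COT$ for every $r$. Finally, Theorem \ref{theorem:main} does not decide how many rounds the BSC needs. The two executions and the forks can be defined for any channel, but an application to the BSC would need a substitute for Lemma \ref{lemma:inner}.

\appendix

\subsection{Proof of Lemma \ref{lemma:address}} \label{appendix:address}

For each position $u$ at level $a$ and each prefix $(j_1,\ldots,j_{a-1})$, choose the value of $g_u$ uniformly and independently. The first property holds by construction.

Fix $f<e$, and put $\nu=(e-f)m$ and $N_0=N+2L$. There are at most $2^{Lm}$ choices of $(j_1,\ldots,j_{f-1})$ and at most $2^{N\nu}$ choices of the lists. There are at most $2^{N_0\nu}$ choices of $N_0$ continuations $(j_f,\ldots,j_{e-1})$ with distinct blocks $j_f$.

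For one such choice, the $N_0\nu$ addresses at levels $f+1,\ldots,e$ are independent, because the continuations have distinct prefixes at these levels. Each address lies in its list with probability at most $k^2/N=1/64$. So a given continuation has at least $\nu/2$ listed addresses with probability at most $2^\nu64^{-\nu/2}=4^{-\nu}$.

By the union bound, the second property fails for $(f,e)$ with probability at most
\begin{align*}
2^{Lm+N\nu+N_0\nu}\,4^{-N_0\nu}=2^{Lm-2L\nu}\le2^{-Lm}.
\end{align*}
There are fewer than $L^2$ pairs $(f,e)$, and $L^22^{-Lm}<1$ for $m\ge2$. \qed

\subsection{Proof of Lemma \ref{lemma:inner}} \label{appendix:inner}

We use the usual passage from a norm inequality to an entropy inequality (cf.~\cite{CC09}). First let $\nu=1$. Averages and norms are taken with respect to the uniform distribution on $\mathbb{F}^d$. Put $p=1/\theta\in(1,2]$, whose conjugate exponent is $d$.

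For a nontrivial additive character $\chi$ of $\mathbb{F}$, let $\hat f(z')=\Ex_z[f(z)\chi(\langle z,z'\rangle)]$. The Hausdorff--Young inequality states that $(\sum_{z'}|\hat f(z')|^d)^{1/d}\le\|f\|_p$; that is, $\|\hat f\|_d\le\|f\|_p/|\mathbb{F}|$. By H\"older's inequality,
\begin{align*}
\big|\Ex_{z,z'}[f(z)f'(z')\chi(\langle z,z'\rangle)]\big|\le\|f\|_p\|f'\|_p/|\mathbb{F}| .
\end{align*}
For $e\in\mathbb{F}$, we have $|\mathbb{F}|\,\mathbf{1}[\langle z,z'\rangle=e]=\sum_\chi\chi(\langle z,z'\rangle-e)$, where the sum runs over all additive characters. The trivial character contributes at most $\|f\|_1\|f'\|_1\le\|f\|_p\|f'\|_p$. Hence, for nonnegative $f$ and $f'$,
\begin{align} \label{eq:norm}
|\mathbb{F}|\,\Ex_{z,z'}\big[f(z)f'(z')\mathbf{1}[\langle z,z'\rangle=e]\big]\le2\|f\|_p\|f'\|_p .
\end{align}

Take $f=(|\mathbb{F}|^dP_\Omega)^\theta$ and $f'=(|\mathbb{F}|^dP_{\Omega'})^\theta$, so that $\|f\|_p=\|f'\|_p=1$. Averaging \eqref{eq:norm} over $e\sim P_E$ shows that the measure
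\begin{align*}
\rho(z,z'):=|\mathbb{F}|^{1-2d}P_E(\langle z,z'\rangle)f(z)f'(z')
\end{align*}
has total mass at most $2$. By the log-sum inequality,
\begin{align*}
-1&\le\sum_{z,z'}P_{\Omega\Omega'}(z,z')\log\frac{P_{\Omega\Omega'}(z,z')}{\rho(z,z')}\\
&=\Df(\Omega,\Omega')-\Df(E)-\theta\Df(\Omega)-\theta\Df(\Omega').
\end{align*}
This is the claim for $\nu=1$.

For general $\nu$, let $G_i=(\Omega^{i-1},\Omega'^{\,i-1})$. Applying the case $\nu=1$ for each value of $G_i$ gives
\begin{align*}
&\Df(E_i|G_i)+\theta\Df(\Omega_i|G_i)+\theta\Df(\Omega'_i|G_i)\\
&\qquad\le\Df(\Omega_i,\Omega'_i|G_i)+1 .
\end{align*}
Each of $E^{i-1}$, $\Omega^{i-1}$, and $\Omega'^{\,i-1}$ is a function of $G_i$. So the three terms on the left can only decrease when $G_i$ is replaced by these variables, respectively. Summing over $i$ and using the chain rule completes the proof. \qed

\end{document}
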